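# SINGLE-VALUED MAPPINGS WITH COMPACTLY EPI-LIPSCHITZIAN GRAPHS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y$ and $Z$ be real Banach spaces, with $Z$ infinite dimensional. We show that some everywhere defined single-valued mapping from $Y$ to $Z$ has a closed, compactly epi-Lipschitzian graph if and only if $\dim Y\ge 3$ and $Z$ admits a continuous bijection onto a compact metric space. The latter property is the subject of Banach's Problem 1 in the Scottish Book, and we prove that it is equivalent to the existence of a Lipschitzian bijection of $Z$ onto the Hilbert cube. For $\dim Y\ge3$, the mapping from $Y$ to $Z$ can be taken weakly continuous exactly when $Z$ is separable and reflexive. It is never norm continuous.

*2020 Mathematics Subject Classification.* 49J52, 49J53, 46B80, 54C10.

*Key words and phrases.* Compactly epi-Lipschitzian sets, approximate coderivatives, covering mappings, continuous bijections.

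## 1. INTRODUCTION

In [7] A. Jourani and L. Thibault obtained chain and sum rules for approximate coderivatives in arbitrary Banach spaces. The verifiable forms of these rules [7, Corollary 3.2 and Theorem 3.4] concern mappings with closed graphs, one of which is compactly epi-Lipschitzian in the sense of Borwein and Strojwas [3]. This hypothesis asks the graph to be large. A closed convex set satisfies it only if it has nonempty interior in a closed affine subspace of finite codimension [2], and the graph of a Lipschitzian mapping satisfies it only if the range space is finite dimensional (compare [12, Section 3.1]). It is therefore natural to ask whether the hypothesis forces a mapping into an infinite dimensional space to be truly multivalued.

We show that it does not, and we determine the spaces for which single-valued examples exist. Let $\dim Z=\infty$. There is an everywhere defined mapping $f:Y\to Z$ with closed, compactly epi-Lipschitzian graph exactly when $\dim Y\ge3$ and $Z$ admits a continuous bijection onto a compact metric space. In particular there is one from $\mathbb R^3$ onto every separable $Z$. We also characterize the spaces for which $f$ can be weakly or weak-star continuous, and those for which it exists when empty values are allowed.

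Banach asked in Problem 1 of the Scottish Book [10] which spaces admit a continuous bijection onto a compact metric space. The answer is positive for separable infinite dimensional Banach spaces (Pytkeev [15]) and for those of density continuum (see Osipov and Pytkeev [14]). For intermediate densities it can depend on the axioms of set theory (Osipov [13]). Our characterization transfers this dependence to the hypothesis of [7].

The proof rests on two results that we have not seen in the literature. The first says that, for an infinite dimensional Banach space, a continuous solution of Banach's problem can always be replaced by a Lipschitzian one. The second provides a continuous mapping of $\mathbb R^3$ onto any compact convex set, including the Hilbert cube, which is open at a linear rate. Open mappings of a three dimensional cube that raise dimension go back to Keldysh [9] and Wilson [17]. We borrow from that circle of ideas the use of thin tubes in general position, but we must also control lengths at every scale. The obstruction in dimension two combines the lifting of curves, as used for co-Lipschitz mappings in [1], with Moore's theorem on triods [11].

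## 2. PRELIMINARIES

All Banach spaces are real, and $B_X$ is the closed unit ball of $X$. Products carry the sum norm, and $|\cdot|$ is the Euclidean norm of $\mathbb R^3$. The density of a metric space is the least cardinality of a dense subset, and $\mathfrak c=2^{\aleph_0}$. The Hilbert cube $Q=[0,1]^{\mathbb N}$ carries the metric $\sup_{l\ge1}2^{-l}|q_l-q'_l|$, which identifies it with a compact convex subset of $c_0$.

A set $S\subset X$ is *compactly epi-Lipschitzian* at $s_0\in S$ if, for some $\gamma>0$ and some norm compact set $H\subset X$,
$$S\cap(s_0+\gamma B_X)+t\gamma B_X\subset S-tH\qquad(0<t<\gamma).\tag{2.1}$$

Let $f$ map a subset of $Y$ into $Z$, and let $Gr f$ be its graph. Closedness of the graph always refers to $Y\times Z$. With $\partial_A$ denoting Ioffe's approximate subdifferential, the approximate coderivative is
$$D^*f(y)(z^*)=\{y^*:(y^*,-z^*)\in\mathbb R_+\partial_A d((y,f(y)),Gr f)\}.$$
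We need only the following property of $\partial_A$.

**Lemma 2.1** ([6]; see [7, Lemma 2.1]). *Let $S\subset X$ be closed, $s\in S$, $s^*\in\partial_Ad(s,S)$, and let $L$ be a finite dimensional subspace of $X$. There are nets $s_i\to s$ in $S$, $\varepsilon_i\to0$ and $s_i^*\xrightarrow{w^*}s^*$ such that*
$$\langle s_i^*,h\rangle\le\liminf_{t\downarrow0}t^{-1}d(s_i+th,S)+\varepsilon_i\|h\|\qquad(h\in L).$$

Call $f_0:D_0\to Z$, where $\emptyset\ne D_0\subset\mathbb R^3$, *covering* if there is $k>0$ with the following property: for all $x\in D_0$ and $v\in Z$, some $x'\in D_0$ satisfies $f_0(x')=f_0(x)+v$ and $|x'-x|\le k\|v\|$.

**Proposition 2.2.** *Let $f_0$ be covering with closed graph, and let $\dim Y\ge3$. There is a bounded linear surjection $P:Y\to\mathbb R^3$ such that the graph of $f=f_0\circ P$ is closed and compactly epi-Lipschitzian at each of its points, and*
$$y^*\in D^*f(y)(z^*)\implies\|z^*\|\le\|y^*\|.\tag{2.2}$$

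*Proof.* Choose bounded linear operators $P:Y\to\mathbb R^3$ and $I:\mathbb R^3\to Y$ with $PI=\mathrm{id}$ and $\|I\|\le1/k$. Put $Y_0=I(\mathbb R^3)$. The set $S=Gr f$ is closed. For $s\in S$, $v\in B_Z$ and $t>0$ there is $h\in B_{Y_0}$ with
$$s+t(h,v)\in S.\tag{2.3}$$
Then $s+t(u,v)+t(h-IPu,0)\in S$ for every $u\in B_Y$. Hence (2.1) holds with $\gamma=1$ and $H=(1+\|IP\|)B_{Y_0}\times\{0\}$.

Let $(y^*,-z^*)\in\partial_Ad(s,S)$ and $v\in B_Z$. Apply Lemma 2.1 with $L=Y_0\times\mathbb Rv$, and write $s_i^*=(y_i^*,-z_i^*)$. By (2.3) and the compactness of $B_{Y_0}$, the lower limit in that lemma vanishes in some direction $(h_i,-v)$ with $h_i\in B_{Y_0}$. Thus
$$\langle z_i^*,v\rangle\le\|y_i^*|_{Y_0}\|+2\varepsilon_i .$$
The restrictions to $Y_0$ converge in norm, so $\langle z^*,v\rangle\le\|y^*\|$. This gives (2.2). $\square$

By (2.2), $\ker D^*f(y)=\{0\}$ and $f$ is partially coderivatively compact in the sense of [7].

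## 3. COMPACTLY EPI-LIPSCHITZIAN GRAPHS

From now on $Z$ is infinite dimensional. We begin with the main result.

**Theorem 3.1.** *For Banach spaces $Y$ and $Z$ with $\dim Z=\infty$, the following are equivalent.*

(a) *Some mapping $f:Y\to Z$ has a closed graph which is compactly epi-Lipschitzian at one point.*

(b) *Some surjection $f:Y\to Z$ satisfies (2.2) and has a closed graph which is compactly epi-Lipschitzian at every point.*

(c) *$\dim Y\ge3$, and there is a continuous bijection of $Z$ onto a compact metric space.*

We deduce it from two theorems, proved in Sections 4 and 5, and a lemma.

**Theorem 3.2.** *For an infinite dimensional Banach space $Z$, the following are equivalent.*

i) *There is a continuous bijection of $Z$ onto a compact metric space.*

ii) *Some mapping with closed graph from a compact metric space into $Z$ has a neighbourhood of $0$ in its range.*

iii) *There is a Lipschitzian bijection of $Z$ onto $Q$.*

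*These conditions hold if $Z$ has density $\aleph_0$ or $\mathfrak c$. If we assume only that $\operatorname{card}Z\le\mathfrak c$, there is a Lipschitzian injection of $Z$ into $Q$.*

**Theorem 3.3.** *Let $K$ be a nonempty compact convex subset of a Banach space, and let $T=\mathbb R^3\times K$. There is a continuous mapping $\Phi:\mathbb R^3\to T$ such that, for all $x\in\mathbb R^3$ and $z\in T$, some $x'$ satisfies*
$$\Phi(x')=z,\qquad|x'-x|\le2\|z-\Phi(x)\|.$$

**Lemma 3.4.** *Let $\dim Y\le2$, and let $S\subset Y\times Z$ be closed and compactly epi-Lipschitzian at $s_0$. Then the projection of $S$ into $Y$ is not injective.*

*Proof.* Take $\gamma$ and $H$ from (2.1), and put $M=1+\gamma^{-1}\max_H\|h\|$. Choose a finite dimensional subspace $L\subset Z$ such that the mapping $\pi(y,z)=z+L\in Z/L$ satisfies $\|\pi h\|\le\gamma/2$ on $H$.

Suppose that $s\in S$ and $\zeta\in Z/L$ satisfy
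$$0<\|\zeta\|<\gamma^2,\qquad\|s-s_0\|+2M\|\zeta\|\le\gamma.$$
Choose $v\in\zeta$ with $\|v\|=\|\zeta\|$, and apply (2.1) to $s+(0,v)$ with $t=\|\zeta\|/\gamma$. We obtain $s'\in S$ with
$$\|s'-s\|\le M\|\zeta\|,\qquad\|\pi s+\zeta-\pi s'\|\le\|\zeta\|/2.$$
Repeating this with the successive errors gives, in the limit, $s''\in S$ with $\pi s''=\pi s+\zeta$ and $\|s''-s\|\le2M\|\zeta\|$.

Now apply this conclusion $n$ times with $\zeta/n$. We get a $2M\|\zeta\|$-Lipschitzian polygonal path $\xi_n$ on $[0,1]$, starting at $s$, with $\xi_n(j/n)\in S$ and $\pi\xi_n(\theta)=\pi s+\theta\zeta$. These paths lie in the finite dimensional affine space $s+\pi^{-1}(\mathbb R\zeta)$. By Ascoli's theorem there is a path $\xi$ in $S$ with $\xi(0)=s$ and $\pi\xi(\theta)=\pi s+\theta\zeta$. Call it a lift of $\zeta$ from $s$.

Take sufficiently small linearly independent $\zeta_1,\zeta_2,\zeta_3\in Z/L$, and a lift $\xi$ of $\zeta_3$ from $s_0$. From each $\xi(\theta)$ lift $\zeta_1$, $-\zeta_1$ and $\zeta_2$. The three lifts form a triod, that is, three arcs meeting only at a common end. Different values of $\theta$ give disjoint triods, because their images under $\pi$ are disjoint. An injective projection would carry them to uncountably many disjoint triods in a plane, which is impossible by Moore's theorem [11]. $\square$

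*Proof of Theorem 3.1.* Clearly (b) implies (a).

Assume (a), with (2.1) holding at $(y_0,z_0)$. Lemma 3.4 gives $\dim Y\ge3$. Fix $t\in\,]0,\gamma[$ and put
$$g(h_1,h_2)=t^{-1}\bigl(f(y_0+th_1)-z_0\bigr)-h_2,\qquad(h_1,h_2)\in H.\tag{3.1}$$
The graph of $g$ is closed, and (2.1) gives $\gamma B_Z\subset g(H)$. So (c) follows from Theorem 3.2.

Assume (c). Let $\beta:Z\to Q$ be a Lipschitzian bijection, and let $\Phi=(u,w)$ be given by Theorem 3.3 for $K=Q$. The mapping $f_0=\beta^{-1}\circ w$ has the closed graph $\{(x,z):w(x)=\beta(z)\}$. Given $x$ and $v$, there is $x'$ with
$$\Phi(x')=\bigl(u(x),\beta(f_0(x)+v)\bigr),\qquad|x'-x|\le2\operatorname{Lip}(\beta)\|v\|.$$
Thus $f_0$ is covering, and Proposition 2.2 yields (b). $\square$

**Corollary 3.5.** *Assertion* (b) *holds whenever $\dim Y\ge3$ and the infinite dimensional space $Z$ has density $\aleph_0$ or $\mathfrak c$. If ZFC is consistent, it neither proves nor refutes that* (b) *holds for $Y=\mathbb R^3$ and all infinite dimensional $Z$ of cardinality $\mathfrak c$.*

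*Proof.* The first part follows from Theorems 3.1 and 3.2. Under the continuum hypothesis it covers all infinite dimensional $Z$ of cardinality $\mathfrak c$.

On the other hand, Osipov [13] showed it consistent that $\mathfrak c>\aleph_2$ and that no Banach space of density $\aleph_2$ admits a continuous bijection onto a compact metric space. In that case $\ell_2(\omega_2)$ has cardinality $\mathfrak c$ and fails (c). $\square$

We now vary the requirements on $f$. In the first assertion below empty values are allowed, as they are in [7], and the set-theoretic difficulty disappears.

**Theorem 3.6.** *Let $\dim Z=\infty$. Consider single-valued mappings into $Z$ whose graphs in $Y\times Z$ are closed and compactly epi-Lipschitzian at some point.*

i) *There is one defined on a subset of $Y$ if and only if $\dim Y\ge3$ and $\operatorname{card}Z\le\mathfrak c$.*

ii) *If $Z=E^*$, there is a norm-to-weak-star continuous one on $Y$ if and only if $\dim Y\ge3$ and $E$ is separable.*

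iii) *There is a norm-to-weak continuous one on $Y$ if and only if $\dim Y\ge3$ and $Z$ is separable and reflexive.*

iv) *There is no norm continuous one on $Y$.*

*In* i)–iii), *when the mapping exists, it can be chosen surjective, satisfying (2.2), and with a graph which is compactly epi-Lipschitzian at every point.*

*Proof.* Lemma 3.4 shows that $\dim Y\ge3$ is always necessary. In i), formula (3.1) maps a subset of the compact metric space $H$ onto a set containing a ball, so $\operatorname{card}Z\le\mathfrak c$.

In the other cases $g$ is continuous on $H$ for the given topology of $Z$. A continuous Hausdorff image of a compact metric space is compact and metrizable. Hence $B_Z$ is compact and metrizable in that topology. This proves iv) and the necessity in ii) and iii).

For the sufficiency in i), repeat the proof of (c)$\implies$(b) with a Lipschitzian injection $\beta$. The domain of $f_0$ is $w^{-1}(\beta(Z))$, which is nonempty because $\Phi$ is onto.

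For ii), which includes iii), let $(e_l)$ be dense in $B_E$ and put $Jz=(2^{-l}\langle z,e_l\rangle)_l\in c_0$. Then $\|J\|\le1$, and $J$ is a homeomorphism of $(B_Z,w^*)$ onto a compact convex set $K$. Take $\Phi=(u,w)$ from Theorem 3.3 and set
$$\omega=J^{-1}\circ w,\qquad f_0(x)=(1+|u(x)|)\,\omega(x).$$
This mapping is weak-star continuous, so its graph is closed.

Given $x$ and $v$, choose $u'\in\mathbb R^3$ with $|u'-u(x)|=\|v\|$ and $|u'|=|u(x)|+\|v\|$. The point $\omega'=(f_0(x)+v)/(1+|u'|)$ lies in $B_Z$, and
$$\|\omega'-\omega(x)\|=\frac{\bigl\|v-\|v\|\omega(x)\bigr\|}{1+|u'|}\le2\|v\|.$$
Hence $\Phi(x')=(u',J\omega')$ for some $x'$ with $|x'-x|\le6\|v\|$, and then $f_0(x')=f_0(x)+v$. Proposition 2.2 completes the proof. $\square$

Every infinite dimensional Banach space is isomorphic to some $\mathbb R^3\times Z$. So if its cardinality is $\mathfrak c$, it contains a nonempty closed set, compactly epi-Lipschitzian at every point, on which an operator of rank three is injective. Such a set contains no homeomorphic copy of $[0,1]^4$, in contrast with the convex case [2].

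## 4. LIPSCHITZIAN BIJECTIONS ONTO THE HILBERT CUBE

This section proves Theorem 3.2. Let $\mathfrak m$ be the density of $Z$. Call a subset of a metric space *admissible* if it is the image, under a continuous injection, of a complete metric space of density at most $\mathfrak m$. The next two lemmas adapt classical arguments on Borel sets; see [8, Section 13] and, for nonseparable spaces, Stone [16].

**Lemma 4.1.** *Admissibility is preserved by finite products, continuous injective images, countable disjoint unions, countable intersections, and passage to relatively Borel subsets.*

*Proof.* The first two assertions are immediate, and for the third one takes a topological sum. Given continuous bijections $g_n:E_n\to A_n$, the set $\bigcap A_n$ is a continuous injective image of the closed subset $\{(a_n):g_1(a_1)=g_2(a_2)=\cdots\}$ of $\prod E_n$.

Consequently, if $A$ is admissible, the subsets $A'$ for which both $A'$ and $A\setminus A'$ are admissible form a $\sigma$-algebra. It contains the relatively open sets, since open and closed subsets of a complete metric space are completely metrizable. $\square$

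**Lemma 4.2.** *For each admissible $A\subset Q$ there are a closed set $C\subset B_Z$ and a $40$-Lipschitzian bijection of $C$ onto $A$.*

*Proof.* Let $g:E\to A$ be a continuous bijection, where $E$ is complete and has density at most $\mathfrak m$. Starting with $\mathcal A_0=\{E\}$, we construct partitions $\mathcal A_k$ of $E$ into at most $\mathfrak m$ sets of type $F_\sigma$, called cells. For $k\ge1$, each cell and its image under $g$ will have diameter at most $10^{-k}$, and the closure of each cell will lie in a cell of $\mathcal A_{k-1}$.

To obtain $\mathcal A_k$, cover $E$ by a well-ordered family of at most $\mathfrak m$ open sets $O_\alpha$ satisfying the two diameter bounds. Write each cell of $\mathcal A_{k-1}$ as the union of closed sets $\emptyset=F_0\subset F_1\subset\cdots$, and divide it into the nonempty sets among
$$(F_n\setminus F_{n-1})\cap\Bigl(O_\alpha\setminus\bigcup_{\alpha'<\alpha}O_{\alpha'}\Bigr).$$

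By Riesz's lemma and transfinite induction, $B_Z$ contains $\mathfrak m$ points at mutual distances at least $1/2$. For each $k$, assign distinct points of this set to the cells of $\mathcal A_k$. Let $e_k(a)$ be the point assigned to the cell containing $a$, and put
$$h(a)=\sum_{k\ge1}10^{-k}e_k(a)\in B_Z.$$
If $a\ne a'$, and $k$ is the first level at which their cells differ, then
$$\|h(a)-h(a')\|\ge10^{-k}\left(\tfrac12-\tfrac29\right)\ge\tfrac14\,10^{-k}.\tag{4.1}$$
The distance between $g(a)$ and $g(a')$ is at most $10^{-k+1}$. So $g\circ h^{-1}$ is a $40$-Lipschitzian bijection of $C=h(E)$ onto $A$.

Suppose that $h(a_n)$ converges. By (4.1), at each level $k$ the points $a_n$ eventually lie in one cell $A_k$. Since $\operatorname{cl}A_{k+1}\subset A_k$ and $E$ is complete, these cells have a common point $a$. Then $h(a_n)\to h(a)$, so $C$ is closed. $\square$

**Lemma 4.3.** *Let $\chi:Z\to[0,1]$ be injective and lower semicontinuous. Then there is a Lipschitzian injection of $Z$ into $Q$. If $[0,1]\setminus\chi(Z)$ is admissible, there is a Lipschitzian bijection of $Z$ onto $Q$.*

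*Proof.* The functions $\psi_l(z)=\inf_{z'}[\chi(z')+l\|z-z'\|]$ are $l$-Lipschitzian, take values in $[0,1]$, and increase to $\chi$. Put $\psi=(\psi_l):Z\to Q$, and let $\Lambda(q)=\limsup_lq_l$, a Borel function on $Q$. Then $\psi$ is $1$-Lipschitzian, and it is injective because $\Lambda\circ\psi=\chi$.

For the second assertion we modify $\psi$ on a sequence of balls, using each ball to cover the points left over by the previous one. Fix a unit vector $e$ and put
$$U_j=\{z:\|z-5je\|<2\}\quad(j\ge1),\qquad U_0=Z\setminus\bigcup_{j\ge1}U_j.$$
The sets $W_j=\Lambda^{-1}(\chi(U_j))$, $j\ge0$, and $W=\Lambda^{-1}([0,1]\setminus\chi(Z))$ partition $Q$. The set $W$ is admissible, being the injective projection of the Borel subset $\{(t,q):\Lambda(q)=t\}$ of $([0,1]\setminus\chi(Z))\times Q$.

We construct closed sets $C_j\subset U_j$ and $41$-Lipschitzian mappings $\beta^j:Z\to Q$ such that
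$$\beta^j=\psi\ \text{ off }U_j,\qquad\Lambda\circ\beta^j=\chi\ \text{ off }C_j.\tag{4.2}$$
Start with $C_0=\emptyset$ and $\beta^0=\psi$. Given $C_j$ and $\beta^j$, the set $W_j\setminus\beta^j(U_j\setminus C_j)$ is the injective projection of the Borel set
$$\{(z,q)\in U_j\times Q:\ \Lambda(q)=\chi(z),\ \text{and either }z\in C_j\text{ or }q\ne\beta^j(z)\}.$$
It is therefore admissible. Denote it by $A_j$ if $j\ge1$, and let $A_0$ be its union with $W$ if $j=0$.

Lemma 4.2 gives a closed set $C_{j+1}\subset5(j+1)e+B_Z$ and a $40$-Lipschitzian bijection $b:C_{j+1}\to A_j$. Extend each coordinate of $b$ to a $40\cdot2^l$-Lipschitzian function $b_l:Z\to[0,1]$, and set
$$\theta_l(z)=\min\{1,l\,d(z,C_{j+1})\},\qquad\beta^{j+1}_l=(1-\theta_l)b_l+\theta_l\psi_l.$$
The Lipschitz constant of $\beta_l^{j+1}$ is at most $40\cdot2^l+l$, so $\beta^{j+1}$ is $41$-Lipschitzian. It equals $b$ on $C_{j+1}$. Off $U_{j+1}$ every $\theta_l$ equals $1$, and at each point off $C_{j+1}$ we have $\theta_l=1$ for large $l$. This proves (4.2) for $j+1$.

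Define $\beta=\beta^j$ on $U_j$. A segment joining points of two different sets $U_j$ meets $U_0$, where all the $\beta^j$ agree. Hence $\beta$ is $41$-Lipschitzian. It maps $U_j\setminus C_j$ bijectively onto $W_j\setminus A_j$, and $C_{j+1}$ bijectively onto $A_j$. These images partition $Q$. $\square$

*Proof of Theorem 3.2.* Clearly iii) implies i). Passing to the inverse mapping shows that i) implies ii).

Let $g:H\to Z$ be as in ii). Choose Cantor sets $D_n\subset[1-\frac1n,1-\frac1{n+1}[$ and continuous surjections $\pi_n:D_n\to H$. On $D=\bigcup D_n$ define $\tilde g=n\,g\circ\pi_n$ on $D_n$. Then $\tilde g$ maps $D$ onto $Z$, and its graph is closed in $[0,1[\,\times Z$.

The function $\chi(z)=\min\tilde g^{-1}(z)$ is injective. For $t<1$, the set $\{\chi\le t\}$ is the projection of a closed subset of $[0,t]\times Z$, hence is closed. So $\chi$ is lower semicontinuous. The set $[0,1]\setminus\chi(Z)$ is the disjoint union of $[0,1]\setminus D$ and the injective projection of the Borel set $\{(t,z)\in Gr\,\tilde g:t\ne\chi(z)\}$. Lemmas 4.1 and 4.3 give iii).

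Finally, suppose that $\operatorname{card}Z\le\mathfrak c$. Like every metric space, $Z$ has a base $\bigcup_n\mathcal B_n$ in which each $\mathcal B_n$ is a disjoint family [5, Section 4.4]. Label the members of $\mathcal B_n$ by distinct elements of $\{0,1\}^{\mathbb N}$. For each $n$, $k$ and $d\in\{0,1\}$, take the union of the members of $\mathcal B_n$ whose $k$th digit is $d$. This gives countably many open sets $O_1,O_2,\dots$ whose indicator functions separate points. Thus $\chi=\sum3^{-i}1_{O_i}$ is injective and lower semicontinuous, and Lemma 4.3 gives a Lipschitzian injection.

If $Z$ is separable, $\chi(Z)$ is Borel by the Lusin–Souslin theorem [8, Section 15.A]. If $\mathfrak m=\mathfrak c$, then $\operatorname{card}Z=\mathfrak c$, and the discrete metric makes every subset of $[0,1]$ admissible. In both cases Lemma 4.3 gives iii). $\square$

## 5. COVERING MAPPINGS ON $\mathbb R^3$

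It remains to prove Theorem 3.3. A mapping $f$ from $\mathbb R^3$ to $T=\mathbb R^3\times K$, single-valued or not, is called *periodic* if $f(x+k)=f(x)+(k,0)$ for $k\in\mathbb Z^3$. Continuous periodic mappings are uniformly continuous. We alternate between two approximate forms of the desired property.

Let $f$ be continuous and periodic. A *$(\kappa,\rho)$-tube* around $f$ is a periodic multivalued mapping $R:\mathbb R^3\rightrightarrows T$ such that:

(T1) $f(x)\in R(x)$, and each $z\in R(x)$ satisfies $\|z-f(x)\|\le\rho$ and $[f(x),z]\subset R(x)$;

(T2) if $z\in R(x)$ and $z'\in T$, then $z'\in R(x')$ for some $x'$ with $|x'-x|\le\kappa\|z'-z\|$.

We call $f$ *$(\kappa,r,\varepsilon)$-steerable* if, whenever $z\in T$ and $\|z-f(x)\|\le r$, there is a path of length at most $\kappa r$ from $x$ to a point $x'$ such that $\|f(x')-z\|\le\varepsilon r$ and $\|f-f(x)\|\le2r$ along the path. All parameters are positive, and $\varepsilon<1$.

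**Lemma 5.1.** *A $(\kappa,r,\varepsilon)$-steerable mapping $f$ has a $(\kappa',9r)$-tube, where $\kappa'=\kappa/(1-\varepsilon)$.*

*Proof.* A *lead* from $x$ is a $1$-Lipschitzian path $\xi:[0,\ell]\to\mathbb R^3$, with $0\le\ell\le\kappa r$, such that $\xi(0)=x$ and $\|f(\xi(s))-f(\xi(\ell))\|\le4r$ for all $s$. Let $R(x)$ be the union, over all leads from $x$, of the sets
$$\{z\in T:\|z-f(\xi(\ell))\|\le5r-\ell/\kappa'\}.$$
Each of these sets is convex and contains $f(x)$, because $\ell/\kappa'\le r$. So $R$ is periodic and satisfies (T1) with $\rho=9r$.

For (T2) it suffices to prove the following claim. If $\xi$ is a lead from $x$, $b\ge0$, $z'\in T$ and
$$\|z'-f(\xi(\ell))\|\le5r+(b-\ell)/\kappa',\tag{5.1}$$
then $z'\in R(x')$ for some $x'$ with $|x'-x|\le b$. Indeed, a lead witnessing $z\in R(x)$ satisfies (5.1) with $b=\kappa'\|z'-z\|$.

If $b\le\ell$, take $x'=\xi(b)$ and use the remaining part of $\xi$. If $b>\ell$ and $\|z'-f(\xi(\ell))\|\le5r$, take $x'=\xi(\ell)$ and use the lead of length zero.

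Otherwise, steer from $\xi(\ell)$ towards the point of $[f(\xi(\ell)),z']$ at distance $r$ from $f(\xi(\ell))$. Parametrized on $[0,\kappa r]$, the resulting path is a lead. From its start to its end, the distance between $f$ and $z'$ drops by at least $(1-\varepsilon)r=\kappa r/\kappa'$. Thus the new lead satisfies (5.1) with $b-\ell$ in place of $b$. Each further repetition reduces $b$ by $\kappa r$, so one of the first two cases eventually occurs. $\square$

The next lemma allows us to travel beside a network of segments at a controlled distance from it.

**Lemma 5.2.** *Let $\Gamma\subset\mathbb R^3$ be the union of the $\mathbb Z^3$-translates of a nonempty finite family of compact segments, possibly reduced to points. There are $c,\tau_0\in\,]0,1[$ with the following property. If $p\in\Gamma$ and $t_0:=|x-p|=d(x,\Gamma)\le\tau_0$, then some $e\in B_{\mathbb R^3}$ satisfies*
$$d(q+te,\Gamma)\ge ct\qquad(q\in\Gamma,\ 0\le t\le\tau_0),\tag{5.2}$$
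$$d(y,\Gamma)\ge ct_0\qquad(y\in[x,p+t_0e]).\tag{5.3}$$

*Proof.* Choose $\tau_0<1$ so that disjoint segments are at least $2\tau_0$ apart. If two segments $S,S'$ meet, then $S'-S$ lies in a plane $\Pi$ through $0$. Finitely many planes serve for all such pairs, and (5.2) holds if $d(e,\Pi)\ge c$ for each of them.

For (5.3) we may assume $t_0>0$. Only the segments meeting $p+2B_{\mathbb R^3}$ matter, and their number is bounded independently of $p$. For each of them choose an affine plane $P$ containing it and $x$, and require $d(p+t_0e,P)\ge4ct_0$. Let $y=x+s(p+t_0e-x)$. If $s\le1/4$, then $d(y,\Gamma)\ge t_0/2$. If $s\ge1/4$, then $d(y,P)\ge ct_0$ for each $P$. So (5.3) holds when $c\le1/2$.

These requirements exclude $e$ from a bounded number of slabs of width at most $8c$. For small $c$, independent of $x$ and $p$, the slabs do not cover the unit ball. $\square$

**Lemma 5.3.** *Suppose that $f$ has a $(\kappa,\rho)$-tube $R$. For all $\kappa'>\kappa$, $r>0$ and $\varepsilon\in\,]0,1[$, there is a continuous periodic $(\kappa',r,\varepsilon)$-steerable mapping $g$ with $\sup\|g-f\|\le2\rho$.*

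*Proof.* Choose $\eta>0$ with
$$3\eta\le\rho,\qquad4\eta\le\varepsilon r,\qquad(4\kappa+3)\eta\le(\kappa'-\kappa)r.$$
Choose $\sigma>0$ so that $\Delta:=(\kappa+7)\sigma<\min\{\eta,1/2\}$ and $\|f(x)-f(x')\|\le\eta$ whenever $|x-x'|\le\Delta$. Take an integer $n$ with $n\sigma\ge\rho+2r$, and put $\delta=\sigma/n$.

*Step 1: a network.* The graph of $R$ is precompact modulo $\mathbb Z^3$. Hence it contains a periodic family $(x_i,z_i)$, made of finitely many orbits, such that each $(x,z)\in Gr R$ satisfies $|x-x_i|\le\delta$ and $\|z-z_i\|\le\delta$ for some $i$. We then say that $i$ *represents* $(x,z)$.

Choose vertices $p_i$ periodically, with $|p_i-x_i|\le\delta$, so that any four or fewer vertices from different orbits are affinely independent. This is done one orbit at a time, by avoiding countably many planes. For $i\ne j$, join $p_i$ and $p_j$ by a straight edge if
$$|x_i-x_j|\le\kappa\sigma+2\delta,\qquad\|z_i-z_j\|\le\sigma+2\delta.$$
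Edges have length at most $(\kappa+4)\sigma<1/2$, while distinct vertices of one orbit are at least $1$ apart. So edges meet only at common ends, and no vertex is interior to an edge.

Let $\Gamma$ be the union of the vertices and edges. Since $f(x)\in R(x)$, we have $d(x,\Gamma)\le2\delta$ for all $x$. Define $\varphi:\Gamma\to T$ to be affine on edges, with $\varphi(p_i)=z_i$. It varies by at most $3\sigma$ on each edge. The construction has the following property.

(N) Let $i,j$ represent points $(x,z),(x',z')\in Gr R$ with $|x-x'|\le\kappa\sigma$ and $\|z-z'\|\le\sigma$. Then $[p_i,p_j]$ is a vertex or an edge, its length is at most $|x-x'|+4\delta$, and on it $\varphi$ stays within $\delta$ of $[z,z']$.

*Step 2: the mapping $g$.* Apply Dugundji's extension theorem [4] to $\varphi(x)-(x,0)$ on the torus $\mathbb R^3/\mathbb Z^3$. It extends $\varphi$ to a continuous periodic mapping of $\mathbb R^3$ into the convex set $T$. Take $c,\tau_0$ from Lemma 5.2. Choose $0<\tau\le\min\{\tau_0,\delta\}$ so that $\|\varphi(x)-\varphi(x')\|\le\eta$ whenever $|x-x'|\le\tau$.

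Put $\lambda(0)=1$, $\lambda(t)=0$ for $t\ge\tau$, and
$$\lambda(t)=\min\Bigl\{1,\frac{\log(\tau/t)}{n\log(1/c)}\Bigr\}\qquad(0<t<\tau).$$
This function is continuous and nonincreasing, and
$$|\lambda(t')-\lambda(t)|\le1/n\qquad(ct\le t'\le t).\tag{5.4}$$
Define
$$g(x)=f(x)+\lambda(d(x,\Gamma))\,(\varphi(x)-f(x)).$$
Then $g$ is continuous and periodic, takes values in $T$, and equals $\varphi$ on $\Gamma$.

Given $x$, let $p$ be a nearest point of $\Gamma$. Let $p_i$ be $p$ if $p$ is a vertex, and otherwise an end of the edge containing $p$. Then $|x-x_i|\le\Delta$. If $d(x,\Gamma)<\tau$, comparison with $\varphi(p)$, $z_i$ and $f(x_i)$ gives
$$\|\varphi(x)-f(x)\|\le\eta+3\sigma+\rho+\eta\le2\rho.$$
Hence $\sup\|g-f\|\le2\rho$.

*Step 3: every $x$ can be joined to a vertex by a path of length at most $2\eta$ along which $\|g-g(x)\|\le4\eta$.* With $p$ and $i$ as above, put
$$a=f(x_i),\qquad b=z_i-a,\qquad t_0=\min\{d(x,\Gamma),\tau\},\qquad\mu=\lambda(t_0).$$
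We keep $g$ close to $a+\mu b$. As the path approaches $\Gamma$, the cutoff $\lambda$ increases, and we compensate by following edges on which $\varphi$ moves towards $a$.

For $0\le l\le n$ let $m_l=1-l(1-\mu)/n$. By (T1), $(x_i,a+m_lb)\in Gr R$. Let $i_l$ represent this point, with $i_0=i$. Since $\|b\|/n\le\sigma$, property (N) applies to consecutive indices. The intermediate value theorem gives $t_0\ge t_1\ge\dots\ge t_n=0$ with $m_l\lambda(t_l)=\mu$.

Let $x^\circ\in[x,p]$ be at distance $t_0$ from $p$, and take $e$ from Lemma 5.2 for $x^\circ$ and $p$. The path runs along straight segments through
$$x,\quad x^\circ,\quad p+t_0e,\quad p_i+t_0e,$$
and then, for $l=1,\dots,n$, through $p_{i_l}+t_{l-1}e$ and $p_{i_l}+t_le$. It ends at $p_{i_n}$, and its length is at most
$$2\delta+2\tau+(\kappa+4)\sigma+4n\delta+\tau\le(\kappa+13)\sigma\le2\eta.$$
All its points are within $\Delta$ of $x_i$, so $\|f-a\|\le\eta$ along it.

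If $x\ne x^\circ$, then $\mu=0$ and $g=f$ on $[x,x^\circ]$. For every point $y$ on the rest of the path there are $q\in\Gamma$, $t\in[0,\tau]$ and $m\in[0,1]$ such that
$$ct\le d(y,\Gamma)\le|y-q|\le t,\qquad\|\varphi(q)-a-mb\|\le3\sigma,\qquad|m\lambda(t)-\mu|\le1/n.\tag{5.5}$$
Indeed, up to $p_i+t_0e$ we take $m=1$, $t=t_0$ and $q\in[p,p_i]$, and use (5.3) and (5.2). At stage $l$ we have $y=q+te$ with $q\in[p_{i_{l-1}},p_{i_l}]$ and $t_l\le t\le t_{l-1}$. There we take $m=m_l$ and use (5.2), (N) and
$$\mu-1/n\le m_l\lambda(t_{l-1})\le m_l\lambda(t)\le\mu.$$

Put $\nu=\lambda(d(y,\Gamma))$. By (5.4) and (5.5),
$$\|g(y)-a-\nu mb\|\le\eta+3\sigma,\qquad|\nu m-\mu|\le2/n.$$
Thus $\|g-a-\mu b\|\le\eta+5\sigma\le2\eta$ on the whole path, including at $x$. This proves Step 3.

*Step 4: steering.* Let $z\in T$ with $\|z-g(x)\|\le r$. Follow the path of Step 3 to a vertex $p_j$. Since $g(p_j)=z_j$, we have $\|z-z_j\|\le r+4\eta\le2r$.

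Divide $[z_j,z]$ into $n$ equal steps, each of length at most $\sigma$. Apply (T2) successively, starting from $(x_j,z_j)$, and choose indices representing the points obtained. By (N), they give a path in $\Gamma$ from $p_j$ of length at most $\kappa(r+4\eta)+4\sigma$. Along it $g$ stays within $\delta$ of $[z_j,z]$, and at its end $g$ is within $\delta\le\varepsilon r$ of $z$.

Both $z_j$ and $z$ are within $r$ of $g(x)$, so $\|g-g(x)\|\le2r$ on the combined path. Its length is at most $\kappa r+(4\kappa+3)\eta\le\kappa'r$. $\square$

*Proof of Theorem 3.3.* Fix $w_0\in K$. The mapping $f_0(x)=(x,w_0)$ has the $(1,\rho_0)$-tube $R_0(x)=\{x\}\times K$, where $\rho_0=1+\operatorname{diam}K$. Put $\kappa_k=2-2^{-k}$ and $\rho_k=2^{-k}\rho_0$.

Suppose that $f_k$ has a $(\kappa_k,\rho_k)$-tube. Apply Lemma 5.3 with $\kappa_k<\kappa'<\kappa_{k+1}$, $r=\rho_{k+1}/9$ and $\varepsilon=1-\kappa'/\kappa_{k+1}$, and then apply Lemma 5.1. We obtain $f_{k+1}$ with a $(\kappa_{k+1},\rho_{k+1})$-tube and $\sup\|f_{k+1}-f_k\|\le2\rho_k$. The sequence $(f_k)$ therefore converges uniformly to a continuous mapping $\Phi:\mathbb R^3\to T$.

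Given $x\in\mathbb R^3$ and $z\in T$, conditions (T1) and (T2) provide points $x_k$ with
$$|x_k-x|\le2\|z-f_k(x)\|,\qquad\|f_k(x_k)-z\|\le\rho_k.$$
Any cluster point $x'$ of this bounded sequence satisfies $\Phi(x')=z$ and $|x'-x|\le2\|z-\Phi(x)\|$. $\square$
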